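# Memory Requirements of Dynamic Pricing and Inventory Control with Fixed Ordering Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Simchi-Levi, Wang, and Zhou (2022) learn the optimal $(s,S,\boldsymbol p)$ policy with $\widetilde O(\sqrt T)$ regret using an algorithm that stores its demand history. We determine, up to logarithmic factors, how many bits a learner must carry between periods. The model has backlogging, bounded additive noise, and expected demand linear in known price features. When the noise has a bounded density, every $m$-bit policy has worst-case regret $\Omega(T/m^2)-O(1)$. This holds even for a known linear demand curve, linear holding and backlogging costs, and nearly uniform noise. Without a density bound, the lower bound rises to $\Omega(T/m^{3/2})-O(1)$, on instances with known Lipschitz demand and nonconcave revenue. For $m$ at least polylogarithmic in $T$, we match both bounds up to logarithmic factors and an additive $\widetilde O(\sqrt T)$. Square-root regret thus requires $\widetilde\Theta(T^{1/4})$ bits in the first case and $\widetilde\Theta(T^{1/3})$ bits in the second.

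**Keywords:** dynamic pricing • inventory control • fixed ordering cost • bounded memory • regret lower bounds

## 1. Introduction

A fixed ordering cost leads a firm to replenish only occasionally and to manage its stock through prices in between. Under standard concavity conditions, an $(s,S,\boldsymbol p)$ policy is optimal (Chen and Simchi-Levi 2004). It orders up to $S$ when inventory falls below $s$, and it charges $\boldsymbol p(y)$ when the stock is $y$.

Chen et al. (2022) learn this policy with $\widetilde O(\sqrt T)$ regret when the demand curve is parametric and the noise distribution is not. Their algorithm solves dynamic programs (DPs) under the empirical distribution of past residuals. They reduce the number of DPs to $O(\log T)$, but the stored data grow linearly in $T$. They also argue informally that learning methods which track a few scalars do not apply, because $\boldsymbol p$ is infinite dimensional.

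This paper proves that the obstacle is real and measures its size. The stored data can be reduced to about $T^{1/4}$ bits, and no further.

### 1.1. Main Results and Contributions

**1.1.1. Polynomial Memory Is Necessary.** On one instance with known linear demand and unknown, nearly uniform noise, every $m$-bit policy has worst-case regret $\Omega(T/m^2)-O(1)$ (Theorem 1). If the fixed cost is removed from this instance, $O(\log T)$ bits give $O(\sqrt T)$ regret.

**1.1.2. No Finite List of Continuous Statistics Suffices.** The loss is not caused by finite precision. For any $m$ continuous statistics of the noise, such as moments or quantiles, there are two distributions that agree on all of them, yet every $(s,S,\boldsymbol p)$ policy loses $\Omega(1/m^2)$ per period under one of the two (Theorem 2).

**1.1.3. The Density Bound Changes the Exponent.** Chen et al. (2022) assume a bounded noise density. Without that bound, an irregular Lipschitz demand curve forces regret $\Omega(T/m^{3/2})-O(1)$ (Theorem 3). A spike in the noise copies the irregularity into the profit-to-go function, which then amplifies fine features of the rest of the distribution.

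**1.1.4. Both Exponents Are Tight.** For demand linear in known features with unknown coefficients, we attain regret $\widetilde O(\sqrt T+T/m^2)$ with a density bound and $\widetilde O(\sqrt T+T/m^{3/2})$ without one (Theorem 4). In this model the density bound is therefore unnecessary for square-root regret, but it lowers the memory needed.

### 1.2. Literature Review

**1.2.1. Literature on Inventory Control with Demand Learning.** The closest work is Chen et al. (2022), from which we take the model, optimistic planning over order cycles, the Wasserstein analysis of residuals, and infrequent updates. Huh and Rusmevichientong (2009) and Yuan et al. (2021) learn inventory policies with one or two parameters. Xie et al. (2024) and Qin et al. (2026) study how many samples inventory policies require. Halman et al. (2009) and Cheung and Simchi-Levi (2019) compress convex value functions to obtain approximation schemes. We know of no earlier memory lower bound for learning $(s,S,\boldsymbol p)$ policies.

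**1.2.2. Literature on Learning with Bounded Memory.** Berg et al. (2024) survey this area, and Srinivas et al. (2022) prove memory–regret trade-offs for prediction with experts. In finite-armed and Lipschitz bandits, logarithmic memory suffices for near-optimal regret when adaptivity is unrestricted (Huang et al. 2026, Lyu and Huang 2026). Our lower bounds allow full adaptivity.

**1.2.3. Literature on Approximation and Sketching.** Our perturbations follow the packings of Kolmogorov and Tikhomirov (1959). Theorem 2 uses the antipodal arguments of Hobby and Rice (1965) and DeVore et al. (1989). The algorithm uses linear binning (see Hall and Wand 1996) and a stratified version of the random compaction used in quantile sketches (Karnin et al. 2016). The exponent $3/2$ is also the randomized integration rate for Lipschitz functions (Bakhvalov 1959). The main work here is to realize the hard packings in a system where the learner controls which states are visited.

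## 2. Problem Formulation

In period $t=1,\dots,T$, the firm sees its inventory $x_t$, with $x_1=0$. It chooses $y_t\ge x_t$ and a price $p_t\in[0,1]$, and then observes demand $d_t=D(p_t)+\beta_t$. The $\beta_t$ are independent with an unknown common law $\mu$. Shortages are backlogged, so $x_{t+1}=y_t-d_t$. The profit is

$$\mathfrak r_t=p_td_t-k\mathbf 1\{y_t>x_t\}-c(y_t-x_t)-h(x_{t+1}),$$

where $k$, $c$, and $h$ are known. Charging the variable cost to units demanded gives

$$\sum_t\mathfrak r_t=\sum_t\mathfrak r_t'-cx_{T+1},\qquad \mathfrak r'_t=(p_t-c)d_t-k\mathbf 1\{y_t>x_t\}-h(x_{t+1}).\tag{1}$$

Let $r^*$ be the best long-run average profit among $(s,S,\boldsymbol p)$ policies with $0<s\le S\le\bar S$, where $\bar S$ is known. The regret is $\mathrm{Reg}_T=Tr^*-\mathbb E\sum_t\mathfrak r_t$.

### 2.1. Policies with Bounded Memory

An *$m$-bit policy* has a memory state $M_t\in\{0,1\}^m$, with $M_1$ fixed, and a read-only random seed $\omega$. The decision $(y_t,p_t)$ is a measurable function of $(t,M_t,x_t,\omega)$. The next state $M_{t+1}$ is a measurable function of these quantities and $d_t$.

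The date, the exact inventory level, randomness, and computation within a period are all free. In particular, the policy may try to encode information in its inventory level.

### 2.2. Assumptions and Discussion

**(A1)** $D(p)=\langle\eta(p),\theta\rangle$ is decreasing. The known map $\eta:[0,1]\to\mathbb R^{\mathfrak d}$ is $L$-Lipschitz, and $\|\eta(p)\|_2,\|\theta\|_2\le L$.

**(A2)** The noise has mean zero, and $D(p)+\beta\in[\underline d,\bar d]$ for all $p$, where $\underline d>0$.

**(A3)** The cost $h\ge0$ is convex and $L'$-Lipschitz.

**(A4)** The law $\mu$ has a density bounded by $A$.

This is the linear-feature model of Chen et al. (2022), with an explicit bound on $\|\theta\|_2$. We list (A4) separately because we treat the problem both with and without it.

## 3. Our Lower Bounds

### 3.1. Regret Lower Bounds

Throughout, $\kappa$ and $C$ denote positive constants that do not depend on $m$ or $T$ and may change between occurrences. Let $\mathcal P$ be the set of mean-zero laws on $[-1,1]$ whose density lies between $7/16$ and $9/16$.

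**Theorem 1.** *There are a linear demand curve, costs $k,c>0$, and linear holding and backlogging costs, all known to the firm, with the following property. For all $m,T\ge1$ and every $m$-bit policy, some $\mu\in\mathcal P$ gives*

$$\mathrm{Reg}_T\ge\kappa T/m^2-C.$$

**Theorem 2.** *In the same instance, let $\Phi:\mathcal P\to\mathbb R^m$ be continuous in total variation. There are $\mu,\mu'\in\mathcal P$ with $\Phi(\mu)=\Phi(\mu')$ such that every $(s,S,\boldsymbol p)$ policy falls short of the optimal average profit by at least $\kappa/m^2$ under one of them.*

**Theorem 3.** *For each $m\ge1$, there are known costs, a known demand curve, and a finite family of continuous noise laws on $[-1,1]$ that satisfy (A1)–(A3) with constants independent of $m$. For every $T$ and every $m$-bit policy, some law in the family gives*

$$\mathrm{Reg}_T\ge\kappa T/m^{3/2}-C.$$

In Theorem 3, the costs and $\bar S$ are fixed, the demand curve depends on $m$, revenue is not concave, and the densities peak at order $m^2$. In all three theorems, an $(s,S,\boldsymbol p)$ policy is long-run optimal among all policies.

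### 3.2. The Hard Instances

Call $\ell:\mathbb R\to[0,\infty)$ a *shortfall function* if $\min\ell=0$, $\ell(e)=e^2$ for $|e|\ge6$, and $\ell$ is $30$-Lipschitz on $[-6,6]$. Take a large constant $\lambda$ and a cycle length $n\in\{2,3\}$. With $h_0(x)=\max\{x,-3x\}$ and $K=n^2\lambda/2$, set

$$c=\frac2{3\lambda},\qquad h=c\,h_0,\qquad k=cK,\qquad \bar S=4\lambda.$$

Let $D$ be the inverse of

$$P(d)=c+c\,\frac{\lambda^2-\ell(d-\lambda)}{d},\qquad d\in[\lambda/2+1,\,2\lambda+1].$$

Wherever $\ell$ is $e^2$, we have $P(d)=c(2\lambda+1-d)$. For large $\lambda$, $P'\le-c/2$ almost everywhere, and $P$ runs from $1$ to $0$. Hence $D$ is decreasing and $3\lambda$-Lipschitz, and (A1) holds with $\eta=D$. The curve $D$ is linear when $\ell(e)\equiv e^2$.

We identify a price with $e=D(p)-\lambda$, so that $(p-c)D(p)=c(\lambda^2-\ell(e))$. For noise on $[-1,1]$, realized demand is at least $\lambda/2$.

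To perturb the noise, fix a smooth function $g$ supported in $(0,1)$. We require that $g$ be symmetric about $1/2$ and positive on $[1/4,3/4]$, with $\int g=0$ and $|g|\le1/16$. For even $N$, $w=1/(2N)$, and $\sigma\in[-1,1]^N$, let

$$g_\sigma(\beta)=\sum_{j=-N/2}^{N/2-1}\sigma_j\,g(\beta/w-j).\tag{2}$$

The cells $[jw,(j+1)w]$ tile $[-1/4,1/4]$. Each summand has zero integral and zero first moment.

## 4. Regret Analysis

Section 4.1 solves the DP. Section 4.2 converts a bound for one fixed pricing rule into a bound for all $m$-bit policies. Sections 4.3 and 4.4 prove the theorems.

### 4.1. Structure of the DP Recursion

Define

$$G_1(v)=\mathbb Eh_0(v-\beta),\quad B_j(u)=\min_{e\in\mathbb R}\{\ell(e)+G_j(u-e)\},\quad G_{j+1}(v)=v+\mathbb EB_j(v-\beta).$$

In units of $c$ and up to a constant, $B_j(u)$ is the cost of running $j$ more periods from inventory $j\lambda+u$. Put $\bar\rho=(n-\frac12)\lambda$ and $\rho=\bar\rho+\frac1n\min G_n$.

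**Lemma 1.** *Let $\lambda$ be a sufficiently large absolute constant. For every shortfall function and every mean-zero $\mu$ on $[-1,1]$, an $(s,S,\boldsymbol p)$ policy with $n$-period cycles is long-run optimal. Moreover, there is a function $\Gamma(x,y,e)\ge0$ such that every policy satisfies*

$$\mathrm{Reg}_T\ge c\Big(\sum_{t<T}\mathbb E\Gamma_t-\rho\Big),\qquad \Gamma_t=\Gamma(x_t,y_t,e_t).\tag{3}$$

*With $z=y-\lambda-e$, the following properties hold.*

1. *If $y>x$ and $z=(n-1)\lambda+v$, then $\Gamma\ge1\wedge(G_n(v)-\min G_n)$.*
2. *If $x=(n-1)\lambda+u$ with $|u|\le10$, then $\Gamma\ge1\wedge(\ell(e)+G_{n-1}(u-e)-B_{n-1}(u))$.*
3. *If $|z|\ge8\lambda$, then $\Gamma\ge1$.*

**Proof.** In this proof, $O(1)$ is independent of $\lambda$, $\ell$, and $\mu$. Since $\ell(e)\ge e^2-36$ and $\ell(0)=O(1)$, we have the following fact.

$(*)$ If $f$ is within $O(1)$ of an $O(1)$-Lipschitz function, then only $e=O(1)$ matter in minimizing $\ell(e)+f(u-e)$, and the infimum is $f(u)+O(1)$.

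Thus, for $j\le3$, both $G_j(v)$ and $B_j(v)$ equal $(j-1)v+h_0(v)+O(1)$. The main term lies between $|v|$ and $3|v|$. In particular, $G_n$ has a minimizer $v^*=O(1)$, and $\rho=\bar\rho+O(1)$.

*Step 1: A potential.* Let $U=0$ on $(-\infty,0]$ and $U=\max\{0,J\}$ elsewhere, where

$$J(y)=\sup_{\text{feasible }e}\{\rho-\ell(e)+W(y-\lambda-e)\},\qquad W(z)=\mathbb E(U-h_0)(z-\beta).$$

This is a valid recursion, because $J(y)$ uses $U$ only on $(-\infty,y-\lambda/2]$. Its deterministic counterpart is

$$\bar J(y)=\max_{j\ge1}\sum_{i=1}^j[\bar\rho-h_0(y-i\lambda)],\qquad \bar U=\max\{0,\bar J\}.$$

We have $\bar J(y)=\bar\rho+(\bar U-h_0)(y-\lambda)$, and $\bar U$ is $O(1)$-Lipschitz on $(-\infty,10\lambda]$. Applying $(*)$ in twenty steps of length $\lambda/2$ gives

$$J(y)=\bar J(y)+O(1)\ \ (y\le10\lambda),\qquad \rho+W(z)=\bar J(z+\lambda)+O(1)\ \ (z\le9\lambda).\tag{4}$$

On $(-\infty,\lambda/10]$ we have $\bar J\le-\lambda/5$, so $J<0$ and $U=0$ there. Hence $U=\max\{0,J\}$ on all of $\mathbb R$.

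*Step 2: Exact values near multiples of $\lambda$.* Let $\rho_j=j\rho-j(j-1)\lambda/2$. Then $\rho=\rho_1\le\dots\le\rho_n=K+\min G_n$. We claim that, for $1\le j\le n$ and $|u|,|v|\le\lambda/20$,

$$\rho+W((j-1)\lambda+v)=\rho_j-G_j(v),\qquad U(j\lambda+u)=\rho_j-B_j(u)\ge1.\tag{5}$$

For $j=1$, the first identity holds on $|v|\le\lambda/10-1$ by Step 1. The first identity implies the second by $(*)$, since $B_j(u)\le3\lambda/10+O(1)\le\rho_j-1$. The second implies the first for $j+1$, because $h_0(x)=x$ near $j\lambda$. Each implication shrinks the window by only $O(1)$, which proves (5).

*Step 3: A global bound.* The $j$th sum in $\bar J$ is concave and piecewise linear in $y$, with a maximizer in $\lambda\mathbb Z$. On that lattice, the values of $h_0/\lambda$ in increasing order are $0,1,2,3,3,\dots$. So the sum is at most $K-\lambda/2$ when $j\ne n$. For $j=n$, it equals $K$ at $y=n\lambda$, with one-sided slopes $4-n$ and $-n$. Therefore

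$$\bar J(y)\le K-\min\{|y-n\lambda|,\lambda/2\}.$$

Using (5) for $|v|\le\lambda/20$ and (4) otherwise, we obtain

$$K-\rho-W(z)\ge1\wedge(G_n(v)-\min G_n),\qquad z=(n-1)\lambda+v,\tag{6}$$

for $z\le9\lambda$. For $z>9\lambda$, the bound $U\le K$ on $(-\infty,z+1]$ gives $\rho+W(z)\le\rho+K-z\le K-1$. Induction in steps of length $\lambda/2$ now proves (6) and $U\le K$ everywhere.

*Step 4: Regret.* Define

$$\Gamma=U(x)+K\mathbf 1\{y>x\}+\ell(e)-\rho-W(z).$$

Without an order, $\Gamma\ge U(x)-J(x)\ge0$. With an order, (6) gives Property 1 and $\Gamma\ge U(x)$.

For Property 2, an order gives $\Gamma\ge U(x)\ge1$. Without an order, apply (5) if $|u-e|\le\lambda/20$. Otherwise $\Gamma\ge\ell(e)-K\ge1$. Property 3 follows from $\Gamma\ge|z|-K-\rho$.

By construction,

$$\mathbb E\mathfrak r_t'/c=\lambda^2-\rho-\mathbb E[\Gamma_t-U(x_t)+U(x_{t+1})].$$

Sum this over $t<T$, using $U(x_1)=0\le U(x_T)$. The last period and the terminal term in (1) together contribute at most $c\lambda^2$, because $h_0(x)+x\ge0$. This gives (3) with $c(\lambda^2-\rho)$ in place of $r^*$.

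Finally, choose $e^*$ with $\ell(e^*)=0$. Take $s=\lambda/2$ and $S=n\lambda+v^*+e^*$. Use the price $e^*$ at $S$, and a minimizer in $B_j(u)$ at inventory $j\lambda+u$ for $j<n$. All offsets $u$ stay $O(1)$, so each cycle has $n$ periods and $\Gamma_t=0$ throughout. Hence $r^*=c(\lambda^2-\rho)$. ∎

### 4.2. From Memory to Regret

Fix $\lambda$ as in Lemma 1. The first two periods of a cycle are described by an offset $v$ and a measurable rule $a$, which selects the price $e=a(u)$ at inventory $(n-1)\lambda+u$. With $u=v-\beta$, define

$$\mathcal L_\mu(v,a)=1\wedge(G_n(v)-\min G_n)+\mathbb E\Big[\mathbf 1\{|u|\le10\}\Big(1\wedge\big(\ell(a(u))+G_{n-1}(u-a(u))-B_{n-1}(u)\big)\Big)\Big].$$

**Lemma 2.** *Draw $\mu$ from a finite family of mean-zero laws on $[-1,1]$ with densities at most $A$. Let $\varepsilon\in(0,1]$, and suppose that $\Pr[\mathcal L_\mu(v,a)<\varepsilon]\le\delta$ for every fixed $(v,a)$. If $2^mA\delta\le1/(1200\lambda)$, then every $m$-bit policy has regret at least $\kappa\varepsilon T-C$ under some law in the family.*

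**Proof.** Fix $t\ge2$ and the seed. Because $D$ is known, $(M_t,x_t)$ determines $v_t=z_t-(n-1)\lambda$. It also determines the next price as a function $a_t$ of $u=v_t-\beta_t$, taking the intervening memory update into account.

Let $\mathcal E_t$ be the event that an order is placed at $t$, $|x_t|\le8\lambda+1$, and $\mathcal L_\mu(v_t,a_t)<\varepsilon$. Given $\mu$ and $\omega$, the inventory $x_t=z_{t-1}-\beta_{t-1}$ has density at most $A$. Therefore

$$\Pr[\mathcal E_t\mid\mu,\omega]\le A\sum_{M\in\{0,1\}^m}\int_{|x|\le8\lambda+1}\mathbf 1\{\mathcal L_\mu(v_t(M,x),a_t(M,x))<\varepsilon\}\,dx.$$

Averaging over $\mu$ gives $\Pr[\mathcal E_t]\le2^m(16\lambda+2)A\delta\le1/66$.

Let $\mathcal F_t$ be generated by $\mu,\omega,\beta_1,\dots,\beta_{t-1}$, and put

$$X_t=\Gamma_{t-1}+\Gamma_t+\mathbb E[\Gamma_{t+1}\mid\mathcal F_t].$$

If an order is placed at $t$ and $\mathcal E_t$ fails, then $X_t\ge\varepsilon$. This follows from Property 3 at time $t-1$ when $|x_t|>8\lambda+1$, and from Properties 1 and 2 otherwise. Also, $X_t\ge1$ whenever $|z_t|\ge8\lambda$.

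Without orders, $z_t$ falls by at least $\lambda/2$ per period. Any 33 consecutive periods therefore contain an order or a period with $|z_t|\ge8\lambda$. With probability at least $1/2$, no $\mathcal E_t$ occurs in such a block, so the block's expected sum of $X_t$ is at least $\varepsilon/2$. Summing over disjoint blocks in $\{2,\dots,T-2\}$ gives

$$3\sum_{t<T}\mathbb E\Gamma_t\ge\frac\varepsilon2\Big\lfloor\frac{T-3}{33}\Big\rfloor.$$

Now apply (3). ∎

### 4.3. Putting It Together for Linear Demand

Take $n=2$ and $\ell(e)=e^2$. Let $\mu_\sigma\in\mathcal P$ have density $\frac12+g_\sigma$ on $[-1,1]$ and distribution function $F_\sigma$. We assume that $N$ exceeds a large constant.

**4.3.1. The First Period.** At $\sigma=0$, direct calculation gives

- $G_1(v)=v^2-v+1$ on $[-1,1]$;
- $B_1(u)=\frac12(u-\frac12)^2+\frac34$ on $[-\frac52,\frac32]$;
- $G_2(v)=\frac12(v+\frac12)^2+\text{const}$ on $[-\frac32,\frac12]$.

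The function $G_2$ is convex. Since $|F_\sigma-F_0|\le w$ and all integrands are Lipschitz, changing $\sigma$ changes $G_2$ by $O(w)$ uniformly. Hence

$$\mathcal L_{\mu_\sigma}(v,a)\ge\tfrac18-O(w)\qquad\text{for }v\notin[-1,0].\tag{7}$$

**4.3.2. The Second Period.** If $v\in[-1,0]$, then $u=v-\beta$ has density at least $7/16$ on $[-1,0]$. Let $e_\sigma(u)$ minimize $e^2+G_1(u-e)$. By strong convexity, the price $e$ loses at least $(e-e_\sigma(u))^2$. With $z=u-e_\sigma(u)$, the first-order condition is

$$2e_\sigma(u)=4F_\sigma(z)-3,\qquad\text{that is,}\qquad u=z+2F_\sigma(z)-\tfrac32.\tag{8}$$

At cell endpoints $F_\sigma(z)=(z+1)/2$, so $u=2z-\frac12$ there. The cells of (2) thus correspond to fixed intervals $I_j$ that tile $[-1,0]$. On $I_j$, the function $e_\sigma$ depends only on $\sigma_j$.

Write $e_\pm$ for its versions at $\sigma_j=\pm1$, and let $z_+=u-e_+$ and $g_1(s)=\int_0^sg$. The map $e\mapsto2e-4F_\sigma(u-e)$ is $5$-Lipschitz. Flipping $\sigma_j$ changes its value at $e_+$ by $8w|g_1(z_+/w-j)|$. Hence $|e_+-e_-|\ge w|g_1(z_+/w-j)|$. Since $du/dz_+\ge1$,

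$$\int_{I_j}(e_+-e_-)^2\,du\ge w^3\int_0^1g_1^2.$$

Every price is at distance at least $|e_+-e_-|/2$ from one of $e_\pm$, and $|e_+-e_-|\le w$. So every rule $a$ satisfies

$$\sum_{\pm}\int_{I_j}1\wedge(a(u)-e_\pm(u))^2\,du\ge\kappa w^3.\tag{9}$$

**Proof of Theorem 1.** Draw $\sigma$ uniformly from $\{\pm1\}^N$ and fix $(v,a)$. By (9), each interval $I_j$ has a sign of $\sigma_j$ under which $a$ loses at least $\kappa w^3/2$ there. By Hoeffding's inequality, at least $N/4$ intervals receive that sign, except with probability $e^{-N/8}$. Together with (7), this verifies the hypothesis of Lemma 2 with $\varepsilon=\kappa N^{-2}$, $\delta=e^{-N/8}$, and $A=1$. Take $N$ to be a large even constant times $m$. ∎

**Proof of Theorem 2.** Take $N\ge2m$ to be a large even constant times $m$. Given a unit vector $\xi\in\mathbb R^{m+1}$, split $[-N/2,N/2]$ into consecutive intervals of lengths $N\xi_i^2$. Give the $i$th interval the sign of $\xi_i$, and let $\sigma_j(\xi)$ be the integral of this sign function over $[j,j+1]$.

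The map $\sigma(\cdot)$ is continuous and odd, and at least $N-m$ coordinates of $\sigma(\xi)$ equal $\pm1$. The Borsuk–Ulam theorem gives a $\sigma=\sigma(\xi)$ with $\Phi(\mu_\sigma)=\Phi(\mu_{-\sigma})$. By (7) and (9), every pair $(v,a)$ has loss $\mathcal L\ge\kappa N^{-2}$ under one of these two laws.

An $(s,S,\boldsymbol p)$ policy uses the same pair at every order. Under that law, the events $\mathcal E_t$ in the proof of Lemma 2 are therefore empty for $\varepsilon=\kappa N^{-2}$. The rest of that proof gives the claim. ∎

**Remark 1 (Parametrized policies).** The proof of Lemma 2 does not use how $M_t$ was computed. Theorems 1 and 3 thus also cover learners with unlimited memory that select each cycle's $(s,S,\boldsymbol p)$ policy from a fixed list of $2^m$ policies.

**Remark 2 (Smooth densities).** Multiplying $g_\sigma$ by $w^q$ bounds the first $q$ derivatives of the density on $(-1,1)$, uniformly in $N$. It multiplies the right side of (9) by $w^{2q}$. The bound becomes $\kappa T/m^{2q+2}-C$, so no finite smoothness removes the need for polynomial memory.

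**Remark 3 (No fixed cost).** Set $k=0$ in this instance. The optimal policy then uses $e=0$ and a newsvendor level $z\in[-1,1]$. Projected stochastic gradient descent on $z$ with step $1/\lceil\sqrt T\rceil$ has regret $O(\sqrt T)$ (Zinkevich 2003), and its orders are always feasible because $x_t\le2$. The gradients are $1$ or $-3$, so the iterate fits in $O(\log T)$ bits.

### 4.4. Proof of Theorem 3

**4.4.1. Construction.** Take $n=3$, and let $N$ be a large power of two. The Rudin–Shapiro signs $q_0,\dots,q_{N-1}\in\{\pm1\}$ satisfy $|\sum_iq_i\zeta^i|\le\sqrt{2N}$ for all complex $\zeta$ with $|\zeta|=1$ (Rudin 1959). Extend them by $q_{i+N}=-q_i$.

Let $R_{lj}=q_{l-1-j}$, where $j$ ranges as in (2) and $l$ ranges over any $N$ consecutive integers. Up to signed permutations of rows and columns, $R=\sum_{i=0}^{N-1}q_iE^i$, where $E$ is the cyclic shift with one sign reversed. Since $E$ is orthogonal,

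$$\|R\|_{\mathrm{op}}\le\sqrt{2N}.\tag{10}$$

The norm $\|R\sigma\|_1$ does not depend on which consecutive rows are chosen.

Define the sawtooth

$$\phi(u)=w\sum_{i\in\mathbb Z}q_i\,\tau(u/w-i),\qquad \tau(s)=\tfrac14\big(\tfrac14-|s-\tfrac12|\big)^+.$$

It is $\frac14$-Lipschitz, vanishes within $w/4$ of $w\mathbb Z$, and satisfies $\phi(u-\frac12)=-\phi(u)$.

On $I=[-5,0]$, let $\ell(e)=\frac12-2e+\phi(e)$. On $[0,1]$, interpolate linearly through $(0,\frac12)$, $(\frac14,\frac38)$, $(\frac12,0)$, and $(1,1)$. Let $\ell(e)=e^2$ outside $(-6,1)$, and interpolate linearly on $[-6,-5]$. This is a shortfall function. Comparing slopes gives

$$\ell(e)+2e-\tfrac12\ge\phi(e)+\tfrac14\operatorname{dist}(e,I),\qquad \ell(e)+e-\tfrac12\ge\tfrac12\operatorname{dist}(e,\{0,\tfrac12\}).\tag{11}$$

The first inequality is an equality on $I$, and the second is an equality at $0$ and $\frac12$.

For $\sigma\in\{\pm1\}^N$, the noise law is

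$$\mu_\sigma=\tfrac34\,\mathrm{Unif}[-w^2,w^2]+\tfrac14\,\mathrm{Unif}[-1,1]+g_\sigma(\beta)\,d\beta.$$

Its density on $[-1,1]$ lies between $1/16$ and $2N^2$.

**4.4.2. The Third Period Reproduces the Sawtooth.** Let $\bar G(z)=\frac34h_0(z)+\frac18\int_{-1}^1h_0(z-\beta)\,d\beta$. Each summand of $g_\sigma$ annihilates affine functions, so only the cell containing $z$ affects $G_1(z)$. Thus $G_1=\bar G+O(w^2)$.

The convex function $\bar G$ has one-sided slopes $-\frac52$ and $\frac12$ at zero. Hence $\bar G(z)-\bar G(0)+2z\ge|z|/2$. Put $\widetilde B(u)=B_1(u)+2u-\bar G(0)-\frac12$. The first part of (11) gives

$$\widetilde B(u)\ge\phi(u)+\tfrac14\operatorname{dist}(u,I)-O(w^2).\tag{12}$$

For $u\in I$, choosing $e=u$ shows that $\widetilde B(u)=\phi(u)+O(w^2)$.

**4.4.3. The Second Period Has Two Nearly Tied Prices.** Let

$$Y(u,e)=\ell(e)+e-\tfrac12+\mathbb E\widetilde B(u-e-\beta),\qquad \Psi(z)=\mathbb E\phi(z-\beta).$$

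Then

$$\ell(e)+G_2(u-e)=\bar G(0)+1-u+Y(u,e),\qquad G_3(v)=\bar G(0)+1+\mathbb E\min_eY(v-\beta,e).$$

The function $\Psi$ is $\frac14$-Lipschitz, with $|\Psi|\le w$ and $\Psi(z-\frac12)=-\Psi(z)$. Let $\hat e$ be a point of $\{0,\frac12\}$ nearest to $e$. By (11) and (12),

$$Y(u,e)\ge\Psi(u-\hat e)+\tfrac14\,\mathbb E\operatorname{dist}(u-\hat e-\beta,I)-O(w^2).\tag{13}$$

For $u\in Z=[-\frac72,-1]$ and $e\in\{0,\frac12\}$, we always have $u-e-\beta\in I$, so $Y(u,e)=\Psi(u-e)+O(w^2)$. It follows that, for $u\in Z$ and every $e$,

$$Y(u,e)-\min_{e'}Y(u,e')\ge|\Psi(u)|\pm\Psi(u)-O(w^2),\tag{14}$$

where the sign depends only on $\hat e$.

**4.4.4. The First Period Cannot Avoid the Tie.** The choice $v=-2$ gives $\min G_3\le\bar G(0)+1+O(w)$. Suppose that $v>-1$. With probability at least $128^{-2}$, two independent noises $\beta,\beta'$ are both at most $-7/8$. In that case $v-\beta-\hat e-\beta'$ is at distance at least $1/4$ from $I$, for either value of $\hat e$. The same holds for $v<-7/2$ when both noises are at least $7/8$. By (13),

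$$G_3(v)-\min G_3\ge\kappa\qquad\text{for }v\notin Z.\tag{15}$$

**4.4.5. A Fixed Rule Rarely Breaks the Ties Correctly.** Let $\chi(s)=(\tau*g)(1+s)$. Since $\chi(0)>0$, we can fix $s_0\in(0,\frac14]$ with $\chi>0$ on $[-s_0,s_0]$.

Consider $u=(l+s)w$ with $l\in\mathbb Z$ and $|s|\le s_0$. The narrow component of $\mu_\sigma$ contributes $O(w^2)$ to $\Psi(u)$, because $\phi(u)=0$. The wide uniform component contributes zero. Since $\tau*g$ vanishes outside $(\frac14,\frac74)$, the remaining component gives

$$\Psi(u)=w^2\chi(s)(R\sigma)_l+O(w^2).\tag{16}$$

Fix $(v,a)$ with $v\in Z$. The interval $Z\cap[v-1,v+1]$ has length at least one, so it contains $N$ consecutive windows $[(l-s_0)w,(l+s_0)w]$. The density of $u=v-\beta$ is at least $1/16$ there. Integrating (14) over these windows and using (16) yields

$$\mathcal L_{\mu_\sigma}(v,a)\ge\kappa w^3\big(\|R\sigma\|_1+\langle\xi,R\sigma\rangle\big)-O(w^2).\tag{17}$$

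Here $\xi_l\in[-1,1]$ is the $\chi$-weighted average of the sign in (14) over window $l$. It does not depend on $\sigma$.

For uniform $\sigma$, Khintchine's inequality gives $\mathbb E\|R\sigma\|_1\ge N^{3/2}/\sqrt3$, while (10) gives $\|R\sigma\|_1\le\sqrt2N^{3/2}$. So the set $\Sigma=\{\sigma:\|R\sigma\|_1\ge N^{3/2}/4\}$ has probability at least $1/5$. Also $\|R^\top\xi\|_2^2\le2N^2$, and Hoeffding's inequality gives

$$\Pr[\langle\xi,R\sigma\rangle\le-N^{3/2}/8]\le e^{-N/256}.$$

Now draw $\sigma$ uniformly from $\Sigma$. By (15) and (17), the hypothesis of Lemma 2 holds with $\varepsilon=\kappa N^{-3/2}$, $\delta=5e^{-N/256}$, and $A=2N^2$. Taking $N$ to be the first power of two above a large constant times $m$ completes the proof. ∎

## 5. Matching Algorithm: Compressed Residuals

**Theorem 4.** *Suppose that (A1)–(A3) hold, with $\theta$ and $\mu$ unknown. For $T\ge2$ and $m\ge C\log^2T$, there is an $m$-bit policy with*

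$$\mathrm{Reg}_T\le C\big(\sqrt T\log T+Tm^{-3/2}\log^{7/2}T\big).$$

*If (A4) also holds, there is an $m$-bit policy with*

$$\mathrm{Reg}_T\le C\big(\sqrt T\log T+Tm^{-2}\log^2T\big).$$

*The constant $C$ depends only on $\mathfrak d,L,L',k,c,h(0),\underline d,\bar d,\bar S$ and, in the second bound, $A$.*

Theorems 1, 3, and 4 together give the following.

**Corollary 1.** *Fix $\alpha\in[\frac12,1)$, and fix bounds on the problem constants that admit the instances of Section 3.2. In the worst case, regret $\widetilde O(T^\alpha)$ requires $\widetilde\Theta(T^{(1-\alpha)/2})$ bits under (A1)–(A4), and $\widetilde\Theta(T^{2(1-\alpha)/3})$ bits under (A1)–(A3).*

### 5.1. The Algorithm

**5.1.1. Estimating Demand.** Round $\eta(p_t)$ and $d_t$ to multiples of $1/T$, obtaining $\tilde\eta_t$ and $\tilde d_t$. Maintain $\Lambda_t=I+\sum_{u<t}\tilde\eta_u\tilde\eta_u^\top$ and $\xi_t=\sum_{u<t}\tilde\eta_u\tilde d_u$. From saved values $(\Lambda,\xi)$, let $\widehat D(p)$ be $\langle\eta(p),\Lambda^{-1}\xi\rangle$ clipped to $[\underline d,\bar d]$. Define

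$$\Delta(p)=\min\{\bar d,\ C\sqrt{\log T}\,\|\eta(p)\|_{\Lambda^{-1}}\}.$$

**5.1.2. Compressing Residuals.** Divide $[-\bar d,\bar d]$ into $N\le T$ cells, whose width is now $w=2\bar d/N$. Round each residual $d_t-\widehat D(p_t)$ to the subgrid of spacing $w/T$. Then insert it into one of two summaries, whose normalized weights define a law $\widehat\mu$.

- *Binning, used under (A4).* Split the residual's unit weight between the endpoints of its cell so as to preserve its mean. This takes $O(N\log T)$ bits.
- *Random merging, used otherwise.* Keep points in levels, where a point at level $i$ has weight $2^i$. New residuals enter level $0$. When a level holds $N+1$ points, remove two that share a cell and promote one of them, chosen by a fair coin. This takes $O(N\log^2T)$ bits.

**5.1.3. Planning.** Benchmark cycles last at most $H=\lceil\bar S/\underline d\rceil$ periods. Let $b=(1+c+HL')\Delta$. For a law $\nu$ and a rate $r$, set $V_{H+1}=0$ and

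$$\begin{aligned}Q_j(y,p)&=(p-c)\widehat D(p)+b(p)-r+\mathbb E_\nu(V_{j+1}-h)(y-\widehat D(p)-\beta),\\ V_j(x)&=\max\{0,\max_pQ_j(x,p)\}.\end{aligned}\tag{18}$$

Each $V_{j+1}-h$ is $HL'$-Lipschitz. The maximum of $Q_1$ over $[0,\bar S]\times[0,1]$ decreases in $r$, with slopes in $[-H,-1]$. For $\nu=\widehat\mu$, let $\widehat r=O(1)$ be the rate at which this maximum equals $k$. Let $(\widehat S,\widehat p)$ attain it, and write $\widehat Q_j,\widehat V_j$ for the resulting functions.

**Algorithm 1** (Pricing and Ordering with Compressed Residuals). In each period $t$:

1. Start a new phase if $t=1$, or if $t$ or $\det\Lambda_t$ has doubled since the current phase began. In that case, save $(\Lambda_t,\xi_t,\widehat\mu)$ for use throughout the phase and set $j=H+1$. Initially, $\widehat\mu$ is the point mass at zero.
2. If $\widehat V_j(x_t)>0$, do not order, charge a maximizer of $\widehat Q_j(x_t,\cdot)$, and increase $j$ by one.
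3. Otherwise, if $x_t<\widehat S$, order up to $\widehat S$, charge $\widehat p$, and set $j=2$.
4. If neither case applies, *wait*: do not order, and charge zero.
5. Observe $d_t$, and update the regression statistics and the residual summary.

The policy stores two copies of the statistics and the summary, the start time of the phase, and $j$. Everything else is recomputed from these. Its decisions may depend on the age of the cycle, so it need not be an $(s,S,\boldsymbol p)$ policy.

### 5.2. Proof of Theorem 4

There are $O(\log T)$ phases. Waiting occurs only before a phase's first order and lasts at most $H+1$ periods. Inventory stays in $[-H\bar d,\bar S]$.

**5.2.1. Estimation Errors.** We use three results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 11 and 12).

- With probability at least $1-1/T$, for all $t$, $\|\sum_{u<t}\tilde\eta_u\beta_u\|^2_{\Lambda_t^{-1}}\le2\bar d^2\log(T\sqrt{\det\Lambda_t})$.
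- $\sum_{u\le t}1\wedge\|\tilde\eta_u\|^2_{\Lambda_u^{-1}}\le2\log\det\Lambda_{t+1}$.
- If $\Lambda\preceq\Lambda'$ and $\det\Lambda'\le2\det\Lambda$, then $\|x\|_{\Lambda^{-1}}^2\le2\|x\|_{\Lambda'^{-1}}^2$.

Regularization and rounding add only $O(1)$ to $\|\Lambda^{-1}\xi-\theta\|_\Lambda$. So, with probability at least $1-1/T$,

$$|\widehat D-D|\le\Delta\ \text{ in every phase},\qquad \sum_{u\le t}\Delta(p_u)=O(\sqrt t\log T)\ \text{ for all }t,\tag{19}$$

where each summand uses the $\Delta$ of its own phase.

Let $\widetilde\mu_t$ be the empirical law of the first $t$ rounded residuals. The $u$th residual is within $\Delta(p_u)+O(1/T)$ of $\beta_u$. The empirical distribution function of $\beta_1,\dots,\beta_t$ has uniform error above $x$ with probability at most $2e^{-2tx^2}$ (Massart 1990). Hence, with probability $1-O(1/T)$, the Wasserstein distance satisfies

$$\mathcal W_1(\widetilde\mu_t,\mu)=O(t^{-1/2}\log T)\qquad\text{for all }t\le T.\tag{20}$$

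**5.2.2. Compression Errors.** Let $Q_j^\circ,V_j^\circ$ solve (18) with the phase's $\widehat D$, $b$, and $\widehat r$, but with $\nu=\mu$. Consider the test functions

$$\psi(\beta)=(V^\circ_{j+1}-h)(z-\beta),\qquad 1\le j\le H,\quad |z|\le\bar S+2(H+1)\bar d.$$

**Lemma 3.** *With probability $1-O(1/T)$, every phase that starts after $t\ge1$ observations satisfies, for all these $\psi$,*

$$|\mathbb E_{\widehat\mu}\psi-\mathbb E_\mu\psi|\le\varepsilon:=C(t^{-1/2}\log T+\delta_N).$$

*Here $\delta_N=N^{-2}$ for binning under (A4), and $\delta_N=N^{-3/2}\sqrt{\log T}$ for random merging.*

**Proof.** *Binning.* Under (A4), the derivative of $z\mapsto\mathbb E_\mu h(z-\beta)$ is $2L'A$-Lipschitz. Lower bounds on second derivatives survive shifts, expectations, and maxima. By induction, $V_j^\circ(x)+HL'Ax^2$ is convex. Since $V_j^\circ$ is also Lipschitz, $\psi'$ has total variation $O(1)$ on $[-\bar d,\bar d]$.

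Let $\psi_N$ be the linear interpolant of $\psi$ at the cell endpoints. On each cell, $|\psi-\psi_N|$ is at most $w$ times the variation of $\psi'$ inside that cell. Each cell has $\mu$-mass at most $Aw$, so $\mathbb E_\mu|\psi-\psi_N|=O(w^2)$. Finally, $\mathbb E_{\widehat\mu}\psi=\mathbb E_{\widetilde\mu_t}\psi_N$, and $\psi_N$ is $HL'$-Lipschitz. Apply (20).

*Random merging.* Fix $t$ and a deterministic $1$-Lipschitz function $f$. A merge at level $i$ changes the weighted sum of $f$ by a fair sign times a predictable amount of at most $2^iw$. There are at most $t/2^{i+1}$ such merges, and there are none unless $2^i\le t/N$. The squared amounts therefore sum to at most $t^2w^2/N$. The Azuma–Hoeffding bound gives

$$\Pr\big[|\mathbb E_{\widehat\mu}f-\mathbb E_{\widetilde\mu_t}f|>x\big]\le2\exp\big(-Nx^2/(2w^2)\big).$$

Each possible $\psi$ is specified by $(\Lambda,\xi,j,r,z)$. Because of rounding, $(\Lambda,\xi)$ takes $T^{O(1)}$ values. The dependence on $(r,z)$ is Lipschitz on a bounded set. A union bound over $t$, $(\Lambda,\xi,j)$, and a $1/T$-net for $(r,z)$, followed by (20), proves the claim. ∎

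**5.2.3. Optimism.** Work on the events of (19) and Lemma 3. Backward induction gives

$$|\widehat Q_j-Q_j^\circ|,\ |\widehat V_j-V_j^\circ|\le(H-j+1)\varepsilon\qquad\text{for }|y|\le\bar S+2j\bar d.\tag{21}$$

This range covers all states that occur. Replacing $\widehat D$ by $D$ in one step of (18) changes its value by at most $b(p)$. By induction, $Q_j^\circ$ therefore dominates the solution of (18) with the true $D$ and $\mu$, the rate $\widehat r$, and no bonus.

Take a benchmark policy with average profit $r'>\widehat r$. Its cycle is feasible in this last problem and lasts at least one period. The renewal-reward formula gives $\max Q_1^\circ-k\ge r'-\widehat r$. Since $\max\widehat Q_1=k$, (21) implies

$$\widehat r\ge r^*-H\varepsilon.\tag{22}$$

**5.2.4. Summing the Regret.** Consider a period in which the policy does not wait and the counter is $j$. Put $i=1$ if it orders, and $i=j$ otherwise. In both cases,

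$$\widehat V_j(x_t)=\widehat Q_i(y_t,p_t)-k\mathbf 1\{y_t>x_t\}.$$

Replace $\widehat Q_i$ by $Q_i^\circ$, then $\widehat D$ by $D$, and then $V_{i+1}^\circ$ by $\widehat V_{i+1}$. Write $\mathbb E_t$ for the expectation over $\beta_t$. By (19), (21), and (22),

$$r^*-\mathbb E_t\mathfrak r_t'\le2b(p_t)+3H\varepsilon+\mathbb E_t\widehat V_{i+1}(x_{t+1})-\widehat V_j(x_t).$$

Within a phase, the last two terms telescope to $O(1)$ plus a sum of bounded martingale differences. Those differences have mean zero, so restricting them to an event of probability $1-O(1/T)$ adds $O(1)$ to the expected total. The failure event, the first period, the waiting periods, and the terminal term in (1) cost $O(\log T)$ together.

A phase that starts at $t_0$ ends before $2t_0$. Summing and using (19) gives

$$\mathrm{Reg}_T=O(\sqrt T\log T+T\delta_N).$$

Choose $N$ of order $\min\{T,m/\log T\}$ for binning, and of order $\min\{T,m/\log^2T\}$ for random merging. ∎

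## 6. Conclusion and Future Research

With a fixed ordering cost, the optimal price function can encode a whole stretch of the noise distribution, as (8) shows. In the linear-feature model, this does not prevent square-root regret, but it makes polynomial memory necessary. The exponent is $1/4$ with a density bound and $1/3$ without one.

Three questions remain. Theorem 3 uses nonconcave revenue, and we do not know whether concavity restores the exponent $1/4$ for arbitrary bounded noise. The transition between the two exponents as $A$ grows is also open. Finally, extending Theorem 4 to generalized linear demand requires a regression procedure that itself uses little memory.
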